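\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
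\newcommand{\Real}{\operatorname{Re}}
\newcommand{\toP}{\xrightarrow{\Prob}}

\begin{document}

\title{Uniform estimation of intrinsic effective sample size\\ over all invariant kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel effective sample size of \citet{you} summarizes manifold-valued Markov chain Monte Carlo output without reference to coordinates. Its lag-window estimator is known to be consistent for one kernel fixed in advance, provided that the absolute-regularity coefficients are summable and the bandwidth satisfies $b_n\to\infty$ and $b_n^3/n\to0$. Under the same conditions on the process and the window, we determine when the estimator is consistent for all invariant kernels at once. On a compact symmetric space, this happens if and only if $b_n\to\infty$, $b_n/n\to0$, and the fundamental group is finite. On spheres of dimension at least two, for example, the kernel may be selected from the output by any rule. On a torus, selection can make independent draws appear arbitrarily strongly correlated. The positive result comes with a finite-sample bound whose leading term has order $(b_n/n)^{1/2}$. For spheres and for radial pullback kernels, the constant in the bound does not depend on the dimension.
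\end{abstract}

\section{Introduction}

An effective sample size (ESS) converts a Markov chain Monte Carlo (MCMC) run into an equivalent number of independent draws. The conversion requires a loss. For output on a manifold, \citet{you} takes this loss to be the squared maximum mean discrepancy between the empirical law and the target \citep{gretton}. The resulting ESS is intrinsic when the kernel is invariant, and it can be estimated from the Gram matrix of the run. The main statistical result of that paper, its Theorem~7, shows that the estimator is consistent when the kernel is bounded, the absolute-regularity coefficients are summable, and the bandwidth satisfies $b_n\to\infty$ and $b_n^3/n\to0$.

That theorem leaves two problems open, both noted by its author. The bandwidth condition is not claimed to be sharp, and it excludes the customary choice $b_n=\lfloor n^{1/3}\rfloor$. More seriously, the kernel must be fixed before the run is seen. Invariance does not single out a kernel: on a sphere, the invariant kernels form an infinite-dimensional cone whose members may be arbitrarily localized or oscillatory. An analyst who tunes the kernel, or reports the smallest ESS over many kernels, needs a guarantee that survives this search.

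We solve both problems on compact symmetric spaces. Let $\calK(M)$ be the set of all continuous invariant kernels on such a space $M$ with $k(x,x)\le1$. Write $\sigma_k^2$ for the long-run risk constant of $k$ and $\hat\sigma_k^2$ for its estimator. Our main result, Theorem~\ref{thm:main}, states that
\[
\sup_{k\in\calK(M)}|\hat\sigma_k^2-\sigma_k^2|\toP0
\]
holds for every stationary process with summable absolute-regularity coefficients if and only if
\[
b_n\to\infty,\qquad b_n/n\to0,\qquad \pi_1(M)\text{ is finite}.
\]
The equivalence holds for each bounded window that is continuous and equal to one at the origin. When the target has a density, the estimated autocorrelation times also converge uniformly over all nonconstant invariant kernels.

For a single time series, the range $b_n=o(n)$ is familiar under other hypotheses. The classical theory assumes summable fourth-order cumulants \citep{andrews}, for which the usual sufficient condition on bounded data is $\sum_m m^2\alpha(m)<\infty$ in terms of the strong-mixing coefficients. \citet{dejong} need much less mixing but require a window with integrable Fourier transform, which rules out the rectangular window. See \citet{horvath} for functional data and \citet{flegal} for Markov chains. The closest uniform result we know is that of \citet{belomestny}, who minimize spectral variance estimates over classes of control variates under geometric ergodicity and complexity conditions on the class. For independent data, \citet{sriperumbudur} and \citet{ying} control kernel statistics over families such as Gaussian scale mixtures, and we borrow their reduction from a convex family to its generators. \citet{jayasumana} optimize over radial kernels on compact manifolds for classification. We are not aware of an earlier consistency result covering the whole invariant cone, or of the topological obstruction.

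The argument has a probabilistic part and a geometric part. The first is a maximal inequality for weighted quadratic forms under summable absolute regularity. Such a result is available for linear empirical processes \citep{rio98}, and we use Rio's idea of applying maximal couplings on successive dyadic scales. Related limit theorems for $U$-processes and $U$-statistics are given by \citet{arcones} and \citet{giraudo}. Here no logarithmic factor can be lost, because $n/b_n$ may diverge arbitrarily slowly. The second part shows that the zonal spherical functions have polynomial covering numbers, uniformly over all probability measures, when $\pi_1(M)$ is finite.

Section~\ref{sec:setting} recalls the estimator and defines regular kernel families. Section~\ref{sec:estimation} gives the finite-sample bound and the sharp bandwidth conditions. Section~\ref{sec:kernels} treats invariant kernels and states the main theorem, and Section~\ref{sec:discussion} discusses its scope. The proofs are in the Appendix.

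\section{Kernel ESS over a family of kernels}
\label{sec:setting}

Let $M$ be a Polish space and let $\{X_t\}_{t\in\Z}$ be a strictly stationary $M$-valued process with marginal law $\Pi$. Its absolute-regularity coefficient $\beta(m)$ is the total variation distance, taken in $[0,1]$, between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$ and the product of their laws. The next two assumptions are those of \citet{you}.

\begin{assumption}[Dependence]
\label{ass:dep}
The constant $B=1+\sum_{m\ge1}\beta(m)$ is finite.
\end{assumption}

\begin{assumption}[Window]
\label{ass:window}
The function $w:[0,1]\to\R$ is bounded, and $w(u)\to w(0)=1$ as $u\downarrow0$.
\end{assumption}

A kernel will mean a measurable symmetric positive-definite function on $M\times M$, scaled so that $k(x,x)\le1$. Its feature autocovariances, risk constant and autocorrelation time are
\[
\gamma_\ell(k)=\E k(X_0,X_\ell)-\iint k\,d\Pi\,d\Pi,\qquad
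\sigma_k^2=\gamma_0(k)+2\sum_{\ell\ge1}\gamma_\ell(k),\qquad
\tau_k=\frac{\sigma_k^2}{\gamma_0(k)}.
\]
Note that $|\gamma_\ell(k)|\le2\beta(\ell)$ for $\ell\ge1$. By Theorem~1 of \citet{you}, the empirical law $\hat\Pi_n$ has risk
\begin{equation}
\label{eq:risk}
R_n(k)=\E\MMD_k^2(\hat\Pi_n,\Pi)
=\frac1n\Big\{\gamma_0(k)+2\sum_{\ell=1}^{n-1}\Big(1-\frac\ell n\Big)\gamma_\ell(k)\Big\},
\end{equation}
and the exact kernel ESS is $\ESS_k^{(n)}=\gamma_0(k)/R_n(k)$.

Let $\mathbf K=(k(X_s,X_t))_{s,t\le n}$ and $H=I-n^{-1}\mathbf1\mathbf1^T$. For an integer bandwidth $0\le b<n$, the estimators are
\[
\hat\gamma_\ell(k)=\frac1{n-\ell}\sum_{t=1}^{n-\ell}(H\mathbf KH)_{t,t+\ell},\qquad
\hat\sigma_k^2=\hat\gamma_0(k)+2\sum_{\ell=1}^{b}w\Big(\frac{\ell}{b+1}\Big)\hat\gamma_\ell(k),
\]
together with $\hat\tau_k=\hat\sigma_k^2/\hat\gamma_0(k)$ and $\widehat\ESS_k=n/\hat\tau_k$, whenever the denominators are positive.

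We measure the size of a kernel family through a set of generators. The generators need not be positive definite, which will be useful for dimension-free bounds.

\begin{definition}[Regular kernel family]
\label{def:regular}
A countable class $\calF$ of measurable functions bounded in modulus by one is of \emph{VC type} with exponent $v\ge1$ if the following holds for every probability measure $\nu$ and every $\varepsilon\in(0,1]$: each subset of $\calF$ with pairwise $L^2(\nu)$ distances greater than $\varepsilon$ has at most $(2/\varepsilon)^v$ elements. A family $\calK$ of kernels is \emph{$v$-regular} if there is such a class $\calF$ of real functions on $M\times M$ for which every $k\in\calK$ is the pointwise limit of a sequence of convex combinations of members of $\calF$.
\end{definition}

Up to a change of exponent, VC type is equivalent to a polynomial bound on covering numbers that is uniform in $\nu$. It is therefore preserved by subclasses, finite unions, products, half-differences, real parts and composition with a measurable map. Suprema over $\calK$ are understood in outer expectation or outer probability when necessary.

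\section{Uniform estimation}
\label{sec:estimation}

This section uses no geometry. We first bound the stochastic error over a regular family, and then identify the bandwidths that give consistency.

\subsection{A finite-sample bound}

Define
\[
r_n=\inf_{L\in\N}\Big\{\frac{BL^2}{\sqrt n}+\sum_{m\ge L}\beta(m)\Big\}.
\]
This quantity does not involve the bandwidth, and it tends to zero under Assumption~\ref{ass:dep}.

\begin{theorem}[Uniform finite-sample bound]
\label{thm:bound}
Let Assumption~\ref{ass:dep} hold and let $\calK$ be $v$-regular. For every $1\le b\le n/2$ and all $a_0,\ldots,a_b\in[-1,1]$,
\[
\E\sup_{k\in\calK}\max_{0\le j\le b}\Big|\sum_{\ell=0}^ja_\ell\{\hat\gamma_\ell(k)-\gamma_\ell(k)\}\Big|
\le C_v\Big\{B^2\sqrt{\frac bn}+r_n\Big\},
\]
where $C_v$ depends only on $v$.
\end{theorem}

The proof groups the entries of the Gram matrix into squares whose side $m$ is comparable to their distance from the diagonal. Replacing the observations in these squares by independent stretches costs a multiple of $m\beta(m)$, and Assumption~\ref{ass:dep} makes this summable over dyadic $m$. The decoupled squares contribute a multiple of $(m/n)^{1/2}$, uniformly over the family.

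\subsection{Consistency and the admissible bandwidths}

The bias caused by windowing and truncation is at most
\[
d(b)=4\sum_{\ell=1}^b\Big|w\Big(\frac\ell{b+1}\Big)-1\Big|\beta(\ell)+4\sum_{\ell>b}\beta(\ell)
\]
for every kernel. By dominated convergence, $d(b)\to0$ as $b\to\infty$.

\begin{theorem}[Uniform consistency]
\label{thm:consistency}
Let Assumptions~\ref{ass:dep} and~\ref{ass:window} hold and let $\calK$ be $v$-regular. Put
\[
\Delta_n=\sup_{k\in\calK}\big\{|\hat\gamma_0(k)-\gamma_0(k)|+|\hat\sigma_k^2-\sigma_k^2|\big\}.
\]
\begin{enumerate}
\item[(a)] For $1\le b\le n/2$,
\[
\E\Delta_n\le C_v\|w\|_\infty\{B^2(b/n)^{1/2}+r_n\}+d(b).
\]
In particular, $\E\Delta_n\to0$ if $b_n\to\infty$ and $b_n/n\to0$.
\item[(b)] If $w$ has bounded variation, then $\Delta_n\toP0$ for any random bandwidth with $b_n\toP\infty$ and $b_n/n\toP0$.
\item[(c)] In either case, if $\inf_{k\in\calK}\gamma_0(k)>0$, then
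\begin{equation}
\label{eq:tau}
\sup_{k}|\hat\tau_k-\tau_k|\toP0,\qquad
\sup_{k}\big|\hat\tau_k-n/\ESS_k^{(n)}\big|\toP0,
\end{equation}
the suprema being over $\calK$. If also $\inf_k\tau_k>0$, then $\sup_k|\widehat\ESS_k/\ESS_k^{(n)}-1|\toP0$.
\end{enumerate}
The convergences in probability persist if the estimators are computed from a sequence that agrees with $X_t$ after an almost surely finite time.
\end{theorem}

A single kernel is a regular family, so this contains Theorem~7 of \citet{you}. To cover the general measurable state space allowed there, replace $X_t$ by its feature vector, which lies in a separable Hilbert space. The last assertion removes the need for a stationary start: a Harris ergodic chain with any initial law can be coupled to agree eventually with its stationary version \citep{goldstein}.

Neither condition on a deterministic bandwidth can be weakened, whatever the window and the kernel.

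\begin{proposition}[Necessity of the bandwidth conditions]
\label{prop:necessity}
Let $w$ satisfy Assumption~\ref{ass:window}, let $k$ be a nonconstant kernel, and let $b_n<n$ be deterministic. If $\hat\sigma_k^2\toP\sigma_k^2$ for every process satisfying Assumption~\ref{ass:dep}, then $b_n\to\infty$ and $b_n/n\to0$.
\end{proposition}

\section{Invariant kernels on manifolds}
\label{sec:kernels}

It remains to decide which geometric families are regular. In the first three subsections, $M$ is a compact connected Riemannian symmetric space of positive dimension. We write $\calK(M)$ for the set of all continuous kernels such that $k(gx,gy)=k(x,y)$ for every $g$ in the identity component of the isometry group.

\subsection{Spaces with finite fundamental group}

Invariant kernels are mixtures of zonal spherical functions. These have unbounded frequencies, so they are not totally bounded in the supremum norm. When $\pi_1(M)$ is finite, however, their amplitude decreases as they oscillate, and each of them varies appreciably only over a limited range of spatial scales. A probability measure can put substantial mass on only a few such ranges.

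\begin{proposition}[Regularity of the invariant family]
\label{prop:regular}
If $\pi_1(M)$ is finite, then $\calK(M)$ is $v$-regular for some $v$ depending only on $M$.
\end{proposition}

\subsection{The torus obstruction}

On a circle, the kernels $\cos\{j(x-y)\}$ oscillate without decay, and a suitable frequency fits almost any pattern. This is the mechanism behind the well-known infinite VC dimension of the sinusoids. It operates whenever the fundamental group is infinite.

\begin{proposition}[Failure under kernel selection]
\label{prop:failure}
Suppose that $\pi_1(M)$ is infinite and that the $X_t$ are independent and uniformly distributed on $M$. Let $w$ satisfy Assumption~\ref{ass:window}. There are kernels $k_1,k_2,\ldots\in\calK(M)$, invariant under all isometries, such that $\sigma_{k_j}^2=\tau_{k_j}=1$ for all $j$ and, almost surely,
\[
\inf_j|\hat\sigma_{k_j}^2|=0\qquad\text{for every $n$ and every bandwidth.}
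\]
If $b_n\to\infty$ and $b_n/n\to0$, then also $\sup_j\hat\tau_{k_j}\to\infty$ almost surely.
\end{proposition}

\subsection{A characterization of uniform consistency}

The preceding results combine into a necessary and sufficient condition. For autocorrelation times, the geometry also removes the need for a lower bound on $\gamma_0(k)$.

\begin{theorem}[Consistency over all invariant kernels]
\label{thm:main}
Let $M$ be a compact connected symmetric space of positive dimension, let $w$ satisfy Assumption~\ref{ass:window}, and let $b_n<n$ be deterministic. The following are equivalent.
\begin{enumerate}
\item[(i)] For every process on $M$ satisfying Assumption~\ref{ass:dep},
\[
\sup_{k\in\calK(M)}|\hat\sigma_k^2-\sigma_k^2|\toP0.
\]
\item[(ii)] $b_n\to\infty$, $b_n/n\to0$, and $\pi_1(M)$ is finite.
\end{enumerate}
Under (ii), Theorems~\ref{thm:bound} and~\ref{thm:consistency} apply to $\calK(M)$. If, moreover, the process satisfies Assumption~\ref{ass:dep} and $\Pi$ is not singular with respect to volume, then \eqref{eq:tau} holds with the suprema taken over all nonconstant $k\in\calK(M)$.
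\end{theorem}

\begin{example}[Common state spaces]
The fundamental group is finite for spheres and projective spaces of dimension at least two, for the Grassmann manifolds $\mathrm{Gr}(p,m)$ with $m\ge3$, and for $SO(m)$ with $m\ge3$. It is infinite for tori and for the unitary groups $U(m)$. Groups carry a bi-invariant metric here.
\end{example}

\subsection{Dimension-free bounds and pullback kernels}

For two of the constructions considered by \citet{you}, the exponent can be taken to be an absolute constant. The second does not require compactness.

\begin{proposition}[Isotropic and radial kernels]
\label{prop:free}
There is an absolute constant $v_0$ such that the following families are $v_0$-regular.
\begin{enumerate}
\item[(a)] All continuous kernels $\psi(x^Ty)$ on $\Sphere^{d-1}$, for any $d\ge3$.
\item[(b)] All kernels $\psi(\|\Psi(x)-\Psi(y)\|)$ on a Polish space. Here $\Psi$ is a fixed measurable map into a separable Hilbert space of dimension at least two, and $\psi(\|z-z'\|)$ ranges over the continuous radial kernels on that space.
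\end{enumerate}
\end{proposition}

Part (b) covers radial kernels in the log-Euclidean geometry of positive-definite matrices and in the Cholesky geometries of correlation matrices, provided that the dimension is at least two.

\begin{example}[Bartlett window on a sphere]
Let $w(u)=1-u$, $b_n=\lfloor n^{1/3}\rfloor$ and $\beta(m)=O(m^{-5})$. Then $d(b)=O(1/b)$, and the choice $L=\lceil n^{1/12}\rceil$ gives $r_n=O(n^{-1/3})$. Hence
\[
\E\sup_{k\in\calK(\Sphere^{d-1})}|\hat\sigma_k^2-\sigma_k^2|\le Cn^{-1/3},\qquad d\ge3,
\]
where $C$ depends only on the mixing bound. This is the usual rate of the Bartlett estimator for one scalar series.
\end{example}

\section{Discussion}
\label{sec:discussion}

On a compact symmetric space with finite fundamental group, one run estimates the entire function $k\mapsto\sigma_k^2$. The smallest ESS over invariant kernels is therefore a meaningful diagnostic: for a target with a density, $\sup_k\hat\tau_k$ is consistent for $\sup_k\tau_k$. On a torus the same diagnostic diverges for independent draws, and the search should be confined to a regular subfamily.

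For a kernel $\hat k$ selected from the output, the estimand is the population function evaluated at $\hat k$. It describes the risk of a fresh run under the selected loss. Our bounds also depend on the mixing coefficients, so they do not certify that a given finite run has explored the target.

We do not claim that the remainder $r_n$ is optimal. The full invariant family on noncompact or nonsymmetric homogeneous spaces is not treated here. Theorem~\ref{thm:bound} holds on such spaces, so an extension would require only an analogue of Proposition~\ref{prop:regular}.

\appendix

\section{Coupling and maximal inequalities}
\label{app:maximal}

Assumption~\ref{ass:dep} holds throughout this appendix, and $\lesssim$ hides constants depending only on the VC exponent. For a signed measure $D$, we write $D(f)$ for the integral of $f$, $|D|$ for the variation measure, and $\|D\|$ for the mass of $|D|$. A \emph{stretch} of length $m$ is a random vector distributed as $(X_1,\ldots,X_m)$ and indexed by $m$ consecutive times. Probability spaces are enlarged when needed. We use the following standard results.

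\begin{enumerate}
\item[(P1)] \emph{Berbee's coupling} \citep[Chapter~5]{rio17}. Stretches of the process separated by gaps of at least $m$ can be replaced by independent stretches, each of which differs from the original with probability at most $\beta(m)$.
\item[(P2)] \emph{Maximal coupling} (\citealp{goldstein}; \citealp[Chapter~5]{rio17}). There is a copy $(X_t^*)_{t\ge1}$ of $(X_t)_{t\ge1}$, independent of $(X_t)_{t\le0}$, such that $\Prob(X_t\ne X_t^*\text{ for some }t\ge\ell)\le\beta(\ell)$ for all $\ell\ge1$.
\item[(P3)] \emph{Rosenthal's inequalities.} Independent nonnegative variables satisfy $\|\sum\xi_i\|_p\le C_p\{\sum\E\xi_i+(\sum\E\xi_i^p)^{1/p}\}$ for $p\ge1$. Independent centered variables in a separable Hilbert space satisfy, for $p\ge2$,
\[
\Big\|\sum\xi_i\Big\|_p\le Cp\Big\{\Big(\sum\|\xi_i\|_2^2\Big)^{1/2}+\Big(\sum\|\xi_i\|_p^p\Big)^{1/p}\Big\}
\le2Cp\Big(\sum\|\xi_i\|_p^2\Big)^{1/2},
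\]
with $C$ absolute \citep[Theorem~4.1]{pinelis}.
\item[(P4)] \emph{Symmetrization.} For independent centered processes $\xi_i(g)$ and independent uniform signs $\epsilon_i$, we have $\E\max_g|\sum_i\xi_i(g)|\le2\E\max_g|\sum_i\epsilon_i\xi_i(g)|$.
\end{enumerate}

The first lemma uses a dyadic sequence of couplings as in \citet{rio98}. It shows that half of the scales together cost only a constant factor in mean square.

\begin{lemma}[Square-root coupling]
\label{lem:coupling}
Let $q=2^J$. A stretch of length $q$ can be coupled with a concatenation of independent stretches of length $2^{\lfloor J/2\rfloor}$ so that the number $T$ of times at which they differ satisfies $\E T^2\lesssim B^2q$.
\end{lemma}

\begin{proof}
Proceed through $j=J-1,\ldots,\lfloor J/2\rfloor$. Before step $j$, the sequence consists of independent stretches of length $2^{j+1}$. In each of them, independently, use (P2) to replace the second half by a copy independent of the first half. Let $T_j$ count the changes made at step $j$, so that $T\le\sum_jT_j$.

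Let $\Lambda$ be a nonnegative integer variable with $\Prob(\Lambda\ge\ell)=\beta(\ell)$ for $\ell\ge1$. Then $\E\Lambda\le B$, and $T_j$ is a sum of at most $q2^{-j}$ independent variables, each stochastically dominated by $\Lambda\wedge2^j$. Put
\[
u_j=2^{-j/2}\E(\Lambda\wedge2^j)^{3/2},\qquad x_j=2^j/\sqrt q\ge2^{-1/2},\qquad z_j=u_j/B+1/x_j.
\]
Summing separately over $2^j\le\Lambda$ and $2^j>\Lambda$ gives $\sum_ju_j\le6\E\Lambda$. Hence $\sum_jz_j\le9$. Since $\E(\Lambda\wedge2^j)^3\le4^ju_j$ and $x_jz_j\ge1$, (P3) yields
\begin{align*}
\|T_j\|_3&\lesssim\sqrt q\,\{B/x_j+(x_ju_j)^{1/3}\}\lesssim B\sqrt q\,x_j^{1/3}z_j^{1/3},\\
\|T_j\|_{3/2}&\lesssim\sqrt q\,\{B/x_j+x_j^{-1/3}u_j^{2/3}\}\lesssim B\sqrt q\,x_j^{-1/3}z_j^{2/3}.
\end{align*}
By H\"older's inequality,
\[
\E T^2\le2\sum_{i\le j}\|T_i\|_3\|T_j\|_{3/2}\lesssim B^2q\sum_{i\le j}2^{(i-j)/3}(z_i+z_j)\lesssim B^2q.\qedhere
\]
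\end{proof}

\begin{lemma}[Chaining]
\label{lem:chaining}
Let $\calG$ be a finite class of VC type, let $\omega$ be a finite measure, and suppose that $\|g\|_{L^2(\omega)}\le\delta\|\omega\|^{1/2}$ on $\calG$, where $0\le\delta\le1$. Let $Z$ be a random linear functional such that, for some $\zeta\ge0$,
\[
\|Z(g)\|_p\lesssim p^3\{\|g\|_{L^2(\omega)}+\zeta\|g\|_\infty\}
\]
for all bounded measurable $g$ and all $p\ge4$. Then
\[
\E\max_{g\in\calG}|Z(g)|\lesssim\delta^{1/2}\|\omega\|^{1/2}+\zeta\log^4(e\,\#\calG).
\]
\end{lemma}

\begin{proof}
By approximation we may assume that $\delta>0$ and $\omega\ne0$. Let $J=\lceil\log(e\,\#\calG)\rceil$. For $0\le j<J$, let $g_j$ be a nearest point to $g$ in a fixed maximal $\delta2^{-j}$-separated subset of $\calG$ in $L^2(\omega/\|\omega\|)$. Set $g_{-1}=0$ and $g_J=g$. The increments $g_j-g_{j-1}$ are bounded by $2$ and have $L^2(\omega)$ norm at most $3\delta2^{-j}\|\omega\|^{1/2}$. As $g$ varies, there are at most $e^{p_j}$ of them, where
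\[
4\le p_j\lesssim\min\{j+1+\log(1/\delta),\,J\}.
\]
The expected maximum modulus of $e^{p}$ variables is at most $e$ times their largest $L^p$ norm. Thus $\E\max|Z(g)|\lesssim\sum_{j=0}^Jp_j^3(\delta2^{-j}\|\omega\|^{1/2}+\zeta)$. Finally, $\delta\{1+\log(1/\delta)\}^3\lesssim\delta^{1/2}$.
\end{proof}

For fixed signed measures $D_a$, independent signs $\epsilon_a$ and a bounded Hilbert-valued function $f$, (P3) and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:signs}
\Big\|\sum_a\epsilon_aD_a(f)\Big\|_p\lesssim p\|f\|_{L^2(\mu)},\qquad
\mu=\sum_a\|D_a\|\,|D_a|,\qquad\|\mu\|=\sum_a\|D_a\|^2.
\end{equation}
In particular, if $\lambda_a$ are independent random positive measures with nonrandom masses, then (P4) and Lemma~\ref{lem:chaining} imply
\begin{equation}
\label{eq:ulln}
\E\max_{g\in\calG}\Big|\sum_a(\lambda_a-\E\lambda_a)(g)\Big|\lesssim\Big(\sum_a\|\lambda_a\|^2\Big)^{1/2}.
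\end{equation}

The \emph{centered occupation measure} of a stretch $(Y_s)_{s\in I}$ is the signed measure $\sum_{s\in I}\{\delta_{(s,Y_s)}-\delta_s\otimes\Pi\}$ on $E=\N\times M$.

\begin{lemma}[Decoupled forms]
\label{lem:decoupled}
Let $m$ be a power of two, and let $S_1,S_1',\ldots,S_N,S_N'$ be the centered occupation measures of independent stretches of length $m$. For classes of VC type on $E\times E$ and on $E$, respectively,
\[
\E\sup_g\Big|\sum_{i=1}^N(S_i\otimes S_i')(g)\Big|\lesssim B^2m\sqrt N,\qquad
\E\sup_g|S_1(g)|\lesssim B\sqrt m.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take the class $\calG$ to be finite.

\emph{Step 1: decomposition.}
Apply Lemma~\ref{lem:coupling} to a stretch, then independently to each resulting block, and so on for four rounds. This writes its centered occupation measure as a sum of five pieces. The first four, which we call \emph{coupling pieces}, are the differences between successive occupation measures. Each is a sum of independent centered signed measures $D_a$, one for each block treated in that round, with $\sum_a\E\|D_a\|^2\lesssim B^2m$. The fifth, the \emph{block piece}, is the sum of the centered occupation measures of independent stretches of some length $q\le m^{1/16}$.

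Decompose the $2N$ measures independently. It suffices to bound $\E\max_g|Z(g)|$ for
\[
Z=\sum_{i=1}^NW_i\otimes W_i',
\]
where $W_i$ is a fixed one of the five pieces of $S_i$, and $W_i'$ is a fixed one of the five pieces of $S_i'$. By (P4), applied to one factor conditionally on the other, we may attach independent signs to the $D_a$ in all coupling pieces. Until Step~5 we condition on these $D_a$. The $2N$ factors remain independent and centered.

\emph{Step 2: moments.}
Put $\eta=m^{1/3}$. We claim that each factor $W$ has a finite measure $\mu$ and a probability measure $\nu$ such that
\begin{equation}
\label{eq:linear}
\|W(f)\|_p\lesssim p\{\|f\|_{L^2(\mu)}+\eta\|f\|_{L^p(\nu)}\},\qquad p\ge4,
\end{equation}
for all bounded Hilbert-valued $f$. For a coupling piece this is \eqref{eq:signs}.

For a block piece with observations $(Y_s)_{s\in I}$, we use a weighted variance bound as in \citet{viennet}. Let $P_{st}$ be the law of $(Y_s,Y_t)$ and let $\varpi_{st}$ be the first marginal of $|P_{st}-\Pi\otimes\Pi|$. Set
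\[
\nu=\frac1m\sum_{s\in I}\delta_s\otimes\Pi,\qquad
\mu=m\nu+\sum_{s\ne t}\delta_s\otimes\varpi_{st}.
\]
Then $\|\mu\|\le4Bm$. The covariance of the terms at times $s\ne t$ is the integral of $\inner{f(s,x)}{f(t,y)}$ against $P_{st}-\Pi\otimes\Pi$. Bounding the inner product by the mean of the two squared norms gives $\|W(f)\|_2\le\|f\|_{L^2(\mu)}$. By Jensen's inequality, the $p$th moments of the block sums add up to at most $2^pq^{p-1}m\|f\|_{L^p(\nu)}^p$. Since $q(m/q)^{1/p}\le q^{3/4}m^{1/4}\le\eta$, (P3) proves \eqref{eq:linear}.

Now apply \eqref{eq:linear} to $W_i$ conditionally on $W_i'$, with $f(z)=W_i'(g(z,\cdot))$, and take $L^p$ norms over $W_i'$. For the first term, apply \eqref{eq:linear} to $W_i'$ and the $L^2(\mu_i)$-valued function $z'\mapsto g(\cdot,z')$. For the second, use Fubini's theorem and apply \eqref{eq:linear} to $g(z,\cdot)$ for each $z$. The result is
\[
\|(W_i\otimes W_i')(g)\|_p\lesssim p^2\big\{\|g\|_{L^2(\mu_i\otimes\mu_i')}+\eta(\|\mu_i\|^{1/2}+\|\mu_i'\|^{1/2}+\eta)\|g\|_\infty\big\}.
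\]
Summing over $i$ by (P3), we see that $Z$ satisfies the moment hypothesis of Lemma~\ref{lem:chaining} with
\[
\omega=\sum_i\mu_i\otimes\mu_i',\qquad
\zeta^2=\eta^2\sum_i(\|\mu_i\|+\|\mu_i'\|+\eta^2).
\]

\emph{Step 3: a net.}
If $\omega=0$, then $Z=0$. Otherwise let $\calG_0$ be a maximal $m^{-1}$-separated subset of $\calG$ in $L^2(\omega/\|\omega\|)$. It has at most $(2m)^v$ elements, so
\begin{equation}
\label{eq:net}
\E\max_{g\in\calG_0}|Z(g)|\lesssim\|\omega\|^{1/2}+\zeta\log^4(em).
\end{equation}
Let $\calR$ consist of the functions $(g-g_0)/2$, where $g\in\calG$ and $g_0$ is a nearest point of $\calG_0$. This class is of VC type, and $\omega(h^2)\le m^{-2}\|\omega\|$ for $h\in\calR$.

\emph{Step 4: the remainder.}
For a coupling piece put $\hat\mu=\mu$. For a block piece put
\[
\hat\mu=2q\sum_{s\in I}\{\delta_{(s,Y_s)}+\delta_s\otimes\Pi\}.
\]
In both cases $\|\hat\mu\|$ is nonrandom and $\E\hat\mu\le4q\mu$. Hence $\hat\omega=\sum_i\hat\mu_i\otimes\hat\mu_i'$ has nonrandom mass and satisfies $\E\hat\omega\le16q^2\omega$.

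Use (P4) to attach signs to the blocks of the block pieces, and condition on their observations. Every factor then satisfies \eqref{eq:signs} with $\hat\mu$ in place of $\mu$. The computation of Step~2, now with $\eta=0$, shows that Lemma~\ref{lem:chaining} applies with $\hat\omega$ and $\zeta=0$. By Jensen's inequality,
\begin{equation}
\label{eq:remainder}
\E\max_{h\in\calR}|Z(h)|\lesssim\|\hat\omega\|^{1/4}\Big\{\E\max_{h\in\calR}\hat\omega(h^2)\Big\}^{1/4}.
\end{equation}
To bound the last expectation, write
\[
\hat\omega-\E\hat\omega=\sum_i(\hat\mu_i-\E\hat\mu_i)\otimes\hat\mu_i'+\sum_i\E\hat\mu_i\otimes(\hat\mu_i'-\E\hat\mu_i').
\]
The first sum vanishes unless the $W_i$ are block pieces. In that case, given the $\hat\mu_i'$, it is a centered sum of independent positive measures, one for each block. Their masses are nonrandom, add up to $\|\hat\omega\|$, and are each at most $(q/m)\|\hat\omega\|$. The second sum has the same form. Applying \eqref{eq:ulln} to $\{h^2:h\in\calR\}$ gives
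\[
\E\max_{h\in\calR}\hat\omega(h^2)\lesssim q^2\|\omega\|\{m^{-2}+(q/m)^{1/2}\}.
\]
The right side of \eqref{eq:remainder} is therefore $\lesssim q(q/m)^{1/8}\|\omega\|^{1/2}\le\|\omega\|^{1/2}$, because $q^9\le m$. Thus \eqref{eq:net} holds with $\calG$ in place of $\calG_0$.

\emph{Step 5: conclusion.}
Remove the conditioning. Every factor has $\E\|\mu\|\lesssim B^2m$. By independence, $\E\|\omega\|\lesssim NB^4m^2$, and also $\E\zeta^2\lesssim NB^2m^{5/3}$. This proves the first inequality.

For the second, take $N=1$ and replace $S_1'$ by a point mass of size $\sqrt m$ with an independent sign. This factor satisfies \eqref{eq:signs} with $\|\mu_1'\|=m$ and is treated as a coupling piece. Now $\E\|\omega\|\lesssim B^2m^2$, so $\sqrt m\,\E\max_g|S_1(g)|\lesssim Bm$.
\end{proof}

\begin{lemma}[Banded forms]
\label{lem:banded}
Let $1\le b\le n$, and let $\calG$ be a class of VC type of functions $g_{st}(x,y)$ on $E\times E$. Suppose that $g_{st}=0$ unless $1\le s\le t\le n$ and $t-s\le b$. Suppose also that $g_{st}$ has $\Pi$-integral zero in either argument when the other is fixed. Then
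\[
\E\sup_{g\in\calG}\Big|\frac1n\sum_{s,t}\{g_{st}(X_s,X_t)-\E g_{st}(X_s,X_t)\}\Big|\lesssim B^2\sqrt{\frac bn}+r_n.
\]
\end{lemma}

\begin{proof}
Fix $L\ge1$. The process $(X_s,X_{s+\ell})_s$ satisfies Assumption~\ref{ass:dep} with constant at most $B+\ell$. Apply the second inequality of Lemma~\ref{lem:decoupled} to it, with a dyadic length in $[n,2n)$. The lags $\ell=t-s<8L$ together contribute $\lesssim BL^2/\sqrt n$.

We may now multiply $g_{st}$ by $\mathbf1\{t-s\ge8L\}$. Since $|\E g_{st}(X_s,X_t)|\le2\beta(t-s)$, the remaining expectations contribute at most $2\sum_{\ell\ge L}\beta(\ell)$. It remains to bound the uncentered sum.

Define the \emph{scale} of $(s,t)$ to be the largest power of two $m$ for which $d=\lceil t/m\rceil-\lceil s/m\rceil\ge2$. Maximality gives $d\in\{2,3\}$, so $m<t-s<4m$. Only scales $2L<m<b$ therefore matter. The pairs of scale $m$ form a union of squares $I_i\times I_{i+d}$, where $I_i=\{(i-1)m+1,\ldots,im\}$. Divide the squares meeting $\{1,\ldots,n\}^2$ into ten groups according to $d$ and the residue of $i$ modulo $5$. A group contains $N\le n/m$ squares, and its $2N$ intervals are separated by gaps of at least $m$.

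Within a group, use (P1) to replace the $2N$ stretches by independent ones. The expected supremum of the resulting change is at most $4Nm^2\beta(m)\le4nm\beta(m)$. Because $g$ integrates to zero in each argument, the new sum is $\sum_i(S_i\otimes S_i')(g)$. By Lemma~\ref{lem:decoupled}, its expected supremum is $\lesssim B^2\sqrt{nm}$. Divide by $n$ and sum over dyadic $m\in(2L,b)$. Since $m\beta(m)\le2\sum_{m/2<\ell\le m}\beta(\ell)$, the total is
\[
\lesssim\sum_{\ell\ge L}\beta(\ell)+B^2\sqrt{b/n}.
\]
Taking the infimum over $L$ completes the proof.
\end{proof}

\section{Proofs of the estimation results}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The formulas for $\gamma_\ell$ and $\hat\gamma_\ell$ make sense for any bounded measurable function on $M\times M$. They are linear and continuous under bounded pointwise convergence. We may therefore replace $\calK$ by its generating class $\calF$. For $f\in\calF$, put
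\[
h_f(x,y)=f(x,y)-\int f(x,y')\,\Pi(dy')-\int f(x',y)\,\Pi(dx')+\iint f\,d\Pi\,d\Pi.
\]
Then $\gamma_\ell(f)=\E h_f(X_0,X_\ell)$ and $\hat\gamma_\ell(f)=\hat\gamma_\ell(h_f)$. If $\nu$ has marginals $\nu_1$ and $\nu_2$, Jensen's inequality gives
\[
\|h_f-h_{f'}\|_{L^2(\nu)}\le4\|f-f'\|_{L^2(\bar\nu)},\qquad
\bar\nu=\tfrac14(\nu+\nu_1\otimes\Pi+\Pi\otimes\nu_2+\Pi\otimes\Pi).
\]
So $\{h_f/4\}$ is of VC type.

Let $\hat\gamma_\ell^\circ(f)=(n-\ell)^{-1}\sum_{t\le n-\ell}h_f(X_t,X_{t+\ell})$. Indicators of nested sets form a class of VC type. Hence Lemma~\ref{lem:banded} applies to
\[
g_{st}(x,y)=\mathbf1\{0\le t-s\le j\}\,\frac{n\,a_{t-s}}{8(n-t+s)}\,h_f(x,y),\qquad 1\le s,t\le n,
\]
indexed by $j\le b$ and $f\in\calF$. This proves the theorem with $\hat\gamma_\ell^\circ$ in place of $\hat\gamma_\ell$.

To handle the centering, apply Lemma~\ref{lem:banded} with $b=n$ to each triangle of an arbitrary array $(e_{st})$, and add the means. Since $r_n\le2B$, we obtain
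\begin{equation}
\label{eq:full}
\E\sup_f\Big|\sum_{s,t\le n}e_{st}h_f(X_s,X_t)\Big|\lesssim nB^2\max_{s,t}|e_{st}|.
\end{equation}
Expanding $H\mathbf KH$ shows that $\hat\gamma_\ell(f)-\hat\gamma_\ell^\circ(f)$ is a sum of this form, with
\[
e_{st}=\frac1{n^2}-\frac{\mathbf1\{s\le n-\ell\}+\mathbf1\{t>\ell\}}{n(n-\ell)},\qquad |e_{st}|\le\frac5{n^2}.
\]
Thus $\sum_{\ell=0}^b\E\sup_f|\hat\gamma_\ell(f)-\hat\gamma_\ell^\circ(f)|\lesssim B^2b/n\le B^2\sqrt{b/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Write $w_\ell=w(\ell/(b+1))$. For every kernel,
\[
|\hat\sigma_k^2-\sigma_k^2|\le2\Big|\sum_{\ell=0}^bw_\ell\{\hat\gamma_\ell(k)-\gamma_\ell(k)\}\Big|+|\hat\gamma_0(k)-\gamma_0(k)|+d(b).
\]
Part (a) follows from Theorem~\ref{thm:bound}.

For (b), choose deterministic $\bar b_n=o(n)$ with $\Prob(b_n\le\bar b_n)\to1$. On this event, summation by parts bounds the weighted sum by $\max_{j\le\bar b_n}|\sum_{\ell\le j}(\hat\gamma_\ell-\gamma_\ell)|$ times the sum of $\|w\|_\infty$ and the total variation of $w$. Apply Theorem~\ref{thm:bound} with $a_\ell=1$, and note that $d(b_n)\toP0$.

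For (c), the $\sigma_k^2$ are bounded by $4B$, so the first limit follows from $\Delta_n\toP0$. By \eqref{eq:risk},
\[
\sup_k|nR_n(k)-\sigma_k^2|\le4\sum_{\ell\ge1}\min(\ell/n,1)\beta(\ell)\to0,
\]
which gives the other two.

Finally, $\hat\gamma_\ell(k)$ is a signed sum of four averages of Gram entries. For $\ell\le n/2$, altering $T$ observations affects a proportion $O(T/n)$ of the entries in each average. It therefore changes $\Delta_n$ by $O(T(b_n+1)/n)$, which tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
Since $k$ is nonconstant, there are two points with different feature vectors. Consider processes on these two points, coded by signs $Y_t$. Up to a common positive factor, $\sigma_k^2$ and $\hat\sigma_k^2$ are then the quantities for $Y_t$ and the kernel $yy'$.

Suppose that $b_n=b$ along a subsequence. Interleave $b+1$ independent stationary symmetric two-state chains, each with lag-one correlation $1/2$. The resulting process is stationary and satisfies Assumption~\ref{ass:dep}. It has $\gamma_0=1$, $\gamma_1=\cdots=\gamma_b=0$ and $\sigma^2=3$. By the ergodic theorem, $\hat\sigma^2\to1$ along the subsequence. Consistency therefore forces $b_n\to\infty$.

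Suppose next that $b_n/n$ is bounded away from zero along a subsequence, and take independent uniform signs. Then $\hat\sigma^2=Y^TAY$, where $A=HcH$ and
\[
c_{st}=\frac{w(|s-t|/(b_n+1))}{n-|s-t|}\quad\text{for }|s-t|\le b_n,\qquad c_{st}=0\quad\text{otherwise}.
\]
Quadratic polynomials in independent signs satisfy the hypercontractive inequality $\|Q\|_4\le3\|Q\|_2$. By the Paley--Zygmund inequality, $\hat\sigma^2\toP1$ would thus imply convergence in $L^2$. This means that $\tr A\to1$ and $\sum_{s\ne t}A_{st}^2\to0$.

Let $\bar c_s$ be the row means of $c$ and $\bar c$ its overall mean. Then $A_{st}=c_{st}-\bar c_s-\bar c_t+\bar c$ and $\tr A=1-n\bar c$, so $n\bar c\to0$. Divide $\{1,\ldots,n\}$ into $J$ intervals of nearly equal length. By Assumption~\ref{ass:window}, we can fix $J$ so that $c_{st}\ge1/(2n)$ within each interval along the subsequence. For large $n$, the Cauchy--Schwarz inequality gives
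\[
\frac12-n\bar c\le\sum_I\frac1{\#I-1}\sum_{s\ne t\in I}A_{st}\le\Big(2J\sum_{s\ne t}A_{st}^2\Big)^{1/2}\to0,
\]
a contradiction.
\end{proof}

\section{Proofs for invariant kernels}

We first give a criterion for VC type, and then verify it for spherical functions.

\begin{lemma}[Counting scales]
\label{lem:scales}
Let $(\varphi_a)$ be measurable functions bounded in modulus by one and indexed by a countable subset of $\R^r$. Let $\rho\ge0$ be measurable, and let each $\chi_a$ belong to a fixed finite set of measurable functions bounded by one. Suppose that, for some $C_0,\delta>0$,
\begin{enumerate}
\item[(i)] $|\varphi_a-\chi_a|\le C_0|a|\rho$;
\item[(ii)] $|\varphi_a-\varphi_{a'}|\le C_0|a-a'|\rho$ whenever $\chi_a=\chi_{a'}$;
\item[(iii)] $|\varphi_a|\le C_0(|a|\rho)^{-\delta}$.
\end{enumerate}
Then $\{\varphi_a\}$ is of VC type.
\end{lemma}

\begin{proof}
By taking a finite union, we may assume that $a\ne0$ and $\chi_a=\chi$ throughout. Fix a probability measure $\nu$ and $\varepsilon\in(0,1/2)$. Put $R=\varepsilon^{-1/\delta}$ and, for $i\in\Z$,
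\[
A_i=\{a:2^i\le|a|<2^{i+1}\},\qquad E_i=\{\varepsilon<2^i\rho<R\}.
\]
For $a\in A_i$, conditions (i) and (iii) show that $\varphi_a$ is within $2C_0\varepsilon$ of $\chi\mathbf1\{\rho\le2^{-i}\}$ outside $E_i$. The functions $\chi\mathbf1\{\rho\le t\}$ are covered by $O(\varepsilon^{-2})$ balls of radius $\varepsilon$ in $L^2(\nu)$. Hence all shells $A_i$ with $\nu(E_i)\le\varepsilon^2$ are covered together by $O(\varepsilon^{-2})$ balls of radius $O(\varepsilon)$.

A point belongs to at most $1+\log_2(R/\varepsilon)$ of the sets $E_i$. So at most $\varepsilon^{-2}\{1+\log_2(R/\varepsilon)\}$ shells remain. Divide each into $O((R/\varepsilon)^r)$ parts of diameter at most $2^i\varepsilon/R$. Two functions from the same part differ by at most $2C_0\varepsilon$ everywhere, by (ii) where $2^i\rho<R$ and by (iii) elsewhere. The total number of balls is polynomial in $1/\varepsilon$, uniformly in $\nu$.
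\end{proof}

We recall the structure theory that we need (\citealp[Chapters~IV and~V]{helgason84}; \citealp[Chapter~II]{helgason94}). A simply connected irreducible compact symmetric space has the form $U/K$. Here $U$ is compact and simply connected, and $K$ is the connected fixed group of an involution $\theta$. Give the Lie algebra $\mathfrak u$ the inner product defined by minus the Killing form, and write $\mathfrak u=\mathfrak k\oplus\mathfrak m$ for the eigenspaces of $\theta$. The group $K$ acts irreducibly and nontrivially on $\mathfrak m$. Consequently $\mathfrak k$ is a maximal subalgebra, and $K$ has finite index in its normalizer $N_K$.

Let $\mathfrak a\subset\mathfrak m$ be maximal abelian, of dimension $r$. Then $\mathfrak u_{\bbC}=\mathfrak k_{\bbC}\oplus\mathfrak a_{\bbC}\oplus\mathfrak n$, where $\mathfrak n$ is the sum of the positive restricted root spaces. By the Cartan--Helgason theorem, the irreducible unitary representations with a $K$-fixed vector can be labeled $\pi_a$, $a\in\N_0^r$, with the following properties. The fixed unit vector $e_a$ is unique up to phase. The unit highest-weight vector $\xi_a$ is annihilated by $\mathfrak n$ and has $\mathfrak a$-weight $i\inner{\lambda_a}{\cdot}$, where $\lambda_a=\sum_ja_j\lambda_{(j)}$ for a basis $\lambda_{(1)},\ldots,\lambda_{(r)}$ of $\mathfrak a$. By the decomposition of $\mathfrak u_{\bbC}$, the vectors $\pi_a(K)\xi_a$ span the representation space, and so $\inner{\xi_a}{e_a}\ne0$. The zonal spherical functions are
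\[
\varphi_a(u)=\inner{\pi_a(u)e_a}{e_a}.
\]

The integral formula in the next proof is due to \citet{clerc}. Much sharper decay estimates are known for regular weights \citep{marshall}. We need only some positive exponent, but uniformly over all weights, and we include an argument for completeness.

\begin{lemma}[Spherical functions]
\label{lem:spherical}
The functions $\varphi_a$ on $U$ satisfy the hypotheses of Lemma~\ref{lem:scales}, with $\rho(u)$ the distance from $uK$ to the finite set $N_K/K$.
\end{lemma}

\begin{proof}
Constants depend only on $U/K$, and $d\kappa$ denotes Haar probability measure on $K$.

\emph{Step 1: the integral formula.}
Put $F_a(u)=\inner{\pi_a(u)\xi_a}{e_a}/\inner{\xi_a}{e_a}$, and write $F_{(j)}$ when $a$ is the $j$th unit vector. These functions are left $K$-invariant and equal to one on $K$. We have
\[
F_a=\prod_jF_{(j)}^{a_j},\qquad F_a(u)^2=\inner{\pi_a(\theta(u)^{-1}u)\xi_a}{\xi_a}.
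\]
Indeed, all terms extend holomorphically to the complexification of $U$. Consider the elements $\exp(Y)\exp(A)\exp(Z)$ with $(Y,A,Z)\in\mathfrak k_{\bbC}\times\mathfrak a_{\bbC}\times\mathfrak n$, which fill a neighborhood of the identity. There both sides of the first identity equal $e^{i\inner{\lambda_a}{A}}$, with the inner product extended bilinearly. Both sides of the second equal its square, because $\theta Z$ lowers $\mathfrak a$-weights. It follows that $|F_a|\le1$ on $U$, and that the differential of $F_a$ at the identity is $i\inner{\lambda_a}{\cdot}$. Averaging $\xi_a$ over $K$ gives
\begin{equation}
\label{eq:clerc}
\varphi_a(u)=\int_K\prod_jF_{(j)}(u\kappa)^{a_j}\,d\kappa.
\end{equation}

\emph{Step 2: conditions (i) and (ii).}
Choose a nearest point of $N_K/K$ measurably. Since $N_K$ preserves $\mathfrak m$, we can write $u=\exp(V)z$ with $z\in N_K$, $V\in\mathfrak m$ and $|V|=\rho(u)=\rho(\exp V)$. The finite group $N_K/K$ acts on $e_a$ by a character, whose value at $z$ we call $\chi_a(u)$. Only finitely many functions $\chi_a$ arise, and $\varphi_a(u)=\chi_a(u)\varphi_a(\exp V)$. Since $|F_{(j)}|\le1$ and $|F_{(j)}(\exp(V)\kappa)-1|\le C|V|$, formula \eqref{eq:clerc} gives
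\[
|\varphi_a(\exp V)-\varphi_{a'}(\exp V)|\le C|a-a'||V|.
\]
This proves (ii), and the case $a'=0$ proves (i). For (iii) we may assume that $u=\exp V$ with $|V|=\rho(u)$.

\emph{Step 3: integration by parts.}
Define functions on $K$ by $f_j(\kappa)=F_{(j)}(u\kappa)$, $f=\prod_jf_j$ and $\Phi=\prod_jf_j^{a_j}$. For $Y\in\mathfrak k$, viewed as a left-invariant vector field, put
\[
P_Y=\sum_ja_j(Yf_j)\prod_{l\ne j}f_l,\qquad
\Lambda(a,u)=\max_{|Y|\le1}\|P_Y\|_\infty.
\]
Then $f\,Y\Phi=P_Y\Phi$. All the $P_Y$ lie in one finite-dimensional space $\mathcal E$ of analytic functions on $K$, namely the span of the matrix coefficients of the tensor product of the $r$ fundamental representations. This space is stable under differentiation. There are $C,\delta_0>0$ such that
\begin{equation}
\label{eq:sublevel}
\int_K\mathbf1\{|P|\le t\|P\|_\infty\}\,d\kappa\le Ct^{\delta_0},\qquad 0\ne P\in\mathcal E,\quad t>0.
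\end{equation}
To see this, fix $P_0$ of norm one, a point $\kappa_0$ and a chart around it. By analyticity and connectedness, some directional derivative of some order $d\ge0$ of the real or imaginary part of $P_0$ is nonzero at $\kappa_0$. It stays bounded away from zero for $(P,\kappa)$ near $(P_0,\kappa_0)$. If $d=0$, small sublevel sets are locally empty. If $d\ge1$, use Fubini's theorem and the standard fact that $|h^{(d)}|\ge c$ on an interval implies that $\{|h|\le t\}$ has length at most $C_d(t/c)^{1/d}$. Compactness gives \eqref{eq:sublevel}.

Suppose that $\Lambda=\Lambda(a,u)\ge1$. Choose $|Y|\le1$ such that $P=P_Y$ has norm $\Lambda$, and put $s=\Lambda^{2/3}$. Then
\[
\Phi=\frac{s^2\Phi}{|P|^2+s^2}+\frac{f\bar P}{|P|^2+s^2}\,Y\Phi.
\]
Splitting according to whether $|P|\le\Lambda^{5/6}$ bounds the integral of the first term by $C\Lambda^{-\delta_0/6}+\Lambda^{-1/3}$. For the second, integrate by parts and use $|f|\le1$, $|Yf|\le C$ and $|YP|\le C\Lambda$. This gives the bound $C(s^{-1}+\Lambda s^{-2})\le C\Lambda^{-1/3}$. Hence $|\varphi_a(u)|\le C\Lambda^{-\delta}$ for some $\delta>0$, and this is trivially true for $\Lambda<1$ as well. It remains to prove
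\begin{equation}
\label{eq:lower}
\Lambda(a,u)\ge c|a|\rho(u).
\end{equation}

\emph{Step 4: small $\rho$.}
By left invariance, $f_j(\kappa)=F_{(j)}(\exp\Ad(\kappa^{-1})V)$. Therefore
\[
f_j(\kappa)=1+i\inner{\lambda_{(j)}}{\Ad(\kappa^{-1})V}+O(|V|^2)\quad\text{in }C^1(K),
\]
and $P_Y=iY\inner{\lambda_a}{\Ad(\kappa^{-1})V}+O(|a||V|^2)$. For nonzero $\lambda,V\in\mathfrak m$, the function $\kappa\mapsto\inner{\lambda}{\Ad(\kappa^{-1})V}$ has mean zero and is not identically zero, since the action is irreducible and nontrivial. It is thus nonconstant. By compactness and bilinearity, the supremum of its gradient is at least $c|\lambda||V|$. This proves \eqref{eq:lower} for $\rho(u)\le\rho_0$, with $\rho_0>0$ small enough.

\emph{Step 5: large $\rho$.}
The definition of $\Lambda(a,u)$ makes sense for $a\in\R^r$. It is jointly continuous and is a seminorm in $a$. By compactness, it suffices to show that $\Lambda(a,u)>0$ whenever $u\notin N_K$ and $0\ne a\in[0,\infty)^r$.

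We first show that the subspace $\{a:\Lambda(a,u)=0\}$ is defined by integer equations. By the spanning property of the highest-weight vectors, no $f_j$ vanishes identically. So $\{f\ne0\}$ is dense in $K$. Take $\kappa$ in this set and $Y\in\mathfrak k$ with $\exp(2\pi Y)=1$; such $Y$ span $\mathfrak k$. Then $f_j(\kappa\exp tY)=p_j(e^{it})$ for nonzero Laurent polynomials $p_j$. The function $P_Y$ vanishes along this curve exactly when $\sum_ja_jp_j'/p_j=0$. By partial fractions, this is equivalent to
\[
\sum_ja_j\operatorname{ord}_z(p_j)=0\qquad\text{for all }z\in\bbC.
\]
As $\kappa$ and $Y$ vary, these integer equations define the subspace.

If the subspace contains a nonzero point of $[0,\infty)^r$, it therefore contains a nonzero $a\in\N_0^r$. For this $a$, the identity $f\,Y\Phi=P_Y\Phi=0$ shows that $\Phi(\kappa)=F_a(u\kappa)$ is constant on $K$. Since $F_a(\kappa)=1$ and $\pi_a(K)\xi_a$ spans, $\pi_a(u^{-1})e_a$ is a multiple of $e_a$. Thus $u^{-1}Ku$ fixes $e_a$. The stabilizer of $e_a$ has Lie algebra $\mathfrak k$, because $\mathfrak k$ is maximal and $\pi_a$ is nontrivial. Hence $u\in N_K$. This proves \eqref{eq:lower} and condition (iii).
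\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
The universal cover $\widetilde M$ is compact, so it is a product of simply connected irreducible compact symmetric spaces. Write $\widetilde M=U/K$, where $U$ and $K$ are now the product groups. The spherical functions $\varphi_a$ of $\widetilde M$ are the products of those of the factors. By Lemmas~\ref{lem:scales} and~\ref{lem:spherical}, they form a class of VC type.

The action of $U$ is generated by transvections, and each transvection of $\widetilde M$ covers one of $M$. Hence any $k\in\calK(M)$ lifts to a continuous $U$-invariant kernel on $\widetilde M$. By the theorem of \citet{bochner}, the lift has the expansion $\sum_ac_a\varphi_a(u^{-1}u')$, with $c_a\ge0$ and $\sum_ac_a=k(x,x)\le1$. Choose a Borel section $x\mapsto u_x$ of the map $U\to M$. Since $k$ is real,
\begin{equation}
\label{eq:bochner}
k(x,y)=\sum_ac_a\Real\varphi_a(u_x^{-1}u_y).
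\end{equation}
The functions $\Real\varphi_a(u_x^{-1}u_y)$, together with zero, form the required generating class.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
The fundamental group of a compact symmetric space is abelian and finitely generated. Since it is infinite, the first Betti number $d$ is positive. Choose harmonic one-forms $\alpha_1,\ldots,\alpha_d$ that form a basis of the integral cohomology lattice. With a base point $o$, define the Albanese map
\[
A(x)=\Big(\int_o^x\alpha_l\Big)_{l\le d}\in\mathbb T^d=\R^d/\Z^d.
\]
An isometry $g$ preserves the lattice and the $L^2$ inner product of forms. Hence $A(gx)=L_gA(x)+A(go)$, where the $L_g$ form a finite group $\Gamma$ of invertible integer matrices. On the identity component of the isometry group, $L_g=I$. That component acts transitively, so $A(M)$ is a closed subgroup of $\mathbb T^d$. It is the whole torus, since otherwise a nontrivial integer combination of the $\alpha_l$ would vanish. The image of the uniform law is translation invariant, so the $A(X_t)$ are independent and uniform on $\mathbb T^d$.

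Define
\[
\psi(z)=\frac1{\#\Gamma}\sum_{L\in\Gamma}\cos\{2\pi(Lz)_1\},\qquad
k_j(x,y)=\psi\big(jA(x)-jA(y)\big).
\]
These are continuous kernels, invariant under all isometries. They equal one on the diagonal and have integral zero. Thus $\gamma_0(k_j)=\sigma_{k_j}^2=1$.

Almost surely, the coordinates of $A(X_1),\ldots,A(X_n)$ together with $1$ are linearly independent over the rationals, for every $n$. By Kronecker's theorem, the points $(jA(X_t))_{t\le n}$, $j\ge1$, are then dense in $\mathbb T^{dn}$. Letting them approach zero makes the centered Gram matrix approach zero. This proves the first assertion.

For the second, fix $z_*$ with $\psi(z_*)<1$ and a nonconstant $y\in\{-1,1\}^n$. Let $jA(X_t)$ approach $0$ when $y_t=1$ and $z_*$ when $y_t=-1$. The centered Gram matrix approaches $\frac12\{1-\psi(z_*)\}Hyy^TH$. So $\sup_j\hat\tau_{k_j}$ is at least the estimated autocorrelation time of the scalar sequence $y$. Given $T>1$, apply Theorem~\ref{thm:consistency} to a symmetric two-state chain with autocorrelation time $T+1$. For all large $n$, some nonconstant path $y$ has an estimate exceeding $T$. Since $T$ is arbitrary, the result follows.
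\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:regular} and Theorem~\ref{thm:consistency} show that (ii) implies (i). Propositions~\ref{prop:necessity} and~\ref{prop:failure} give the converse, because $\calK(M)$ contains nonconstant kernels, such as a normalized heat kernel.

For the last assertion, let $k$ be nonconstant, with expansion \eqref{eq:bochner}. Subtracting a constant from $k$ or multiplying it by a positive number changes none of $\hat\tau_k$, $\tau_k$ and $\ESS_k^{(n)}$. We may therefore assume that $c_0=0$ and $\sum_{a\ne0}c_a=1$. By Theorem~\ref{thm:consistency}(c), it suffices to bound $\gamma_0(k)$ below over these kernels.

Let $\Pi_0\ne0$ be the absolutely continuous part of $\Pi$, transferred to $\widetilde M$ by the section. It remains absolutely continuous. Then
\[
\gamma_0(k)\ge\sum_{a\ne0}c_aI_a,\qquad
I_a=\iint\{1-\Real\varphi_a(u^{-1}u')\}\,\Pi_0(d(uK))\,\Pi_0(d(u'K)).
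\]
For $a\ne0$, the integrand is nonnegative, analytic and not identically zero, so $I_a>0$. For almost every pair of points, $\rho(u^{-1}u')$ is positive in each irreducible factor. For such pairs, Lemma~\ref{lem:spherical} gives $\varphi_a(u^{-1}u')\to0$ as $|a|\to\infty$. By dominated convergence, $I_a\to\|\Pi_0\|^2$. Hence $\inf_{a\ne0}I_a>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
For (a), restrict the kernel to a great sphere $\Sphere^2$. By \citet{schoenberg42}, $\psi=\sum_mc_mP_m$, where the $P_m$ are the Legendre polynomials, $c_m\ge0$ and $\sum_mc_m\le1$. The $P_m$ give the spherical functions of $\Sphere^2$, so they form a class of VC type on $[-1,1]$ by Lemmas~\ref{lem:scales} and~\ref{lem:spherical}. Composing with $(x,y)\mapsto x^Ty$ and adjoining zero gives a generating class whose exponent does not depend on $d$.

For (b), restrict the radial kernel to a plane. By \citet{schoenberg38}, $\psi(t)=\int J_0(at)\,\mu(da)$, where $J_0$ is the Bessel function and $\mu$ is a positive measure on $[0,\infty)$ of mass at most one. We have $J_0(0)=1$, $|J_0|\le1$, $|J_0'|\le1$ and $|J_0(t)|\le t^{-1/2}$. Lemma~\ref{lem:scales} thus applies, with absolute constants, to the functions $J_0(a\rho)$ with rational $a\ge0$, where $\rho=\|\Psi(x)-\Psi(y)\|$ and $\chi_a=1$. Approximating $\mu$ weakly by finitely supported measures on the rationals shows that these functions, together with zero, generate the family.
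\end{proof}

\end{document}
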